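# Secure Distributed Training at the Byzantine-Free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

When untrusted peers train a model on public data, they can defend themselves by recomputing each other's gradients. Gorbunov et al. (2022) turned this idea into a communication-efficient protocol with no trusted server. Their bounds cover up to 10% of Byzantine peers and contain an extra term that can exceed the Byzantine-free complexity by a factor polynomial in the number of peers $n$. We remove this term. For every fixed Byzantine fraction below $1/2$, we construct a decentralized gradient estimator that is exactly unbiased under any attack and has variance $O(\sigma^2/n)$. Each peer evaluates $O(1)$ stochastic gradients in expectation and transfers $O(d+n^2)$ scalars. This gives the Byzantine-free iteration complexity for non-convex problems, accelerated rates for convex and strongly convex problems, and a linear speedup under heavy-tailed noise. One iteration has $O(\log^* n)$ sequential phases, and we prove that this many are necessary for such an estimator.

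## 1 Introduction

Research groups that cannot afford a large cluster can pool their hardware and train a model together. Some participants in such a run may be *Byzantine*: they may send arbitrary messages and coordinate their attacks. Ideally, $n$ peers with an honest majority would need as few iterations as $n$ honest peers.

The main obstacle is bias. An attacker can shift its gradients by an amount comparable to the stochastic noise without looking suspicious, and averaging does not remove such shifts. If the data and the sampling seeds are public, however, a reported gradient can be recomputed. The BTARD-SGD method of Gorbunov et al. (2022) checks $m$ random peers per step and bans those caught cheating. With a fraction $\delta\le 0.1$ of Byzantine peers, it finds an $\varepsilon$-stationary point of an $L$-smooth function in

$$
O\left(\frac{L\Delta_0}{\varepsilon^2}+\frac{L\Delta_0\sigma^2}{n\varepsilon^4}+\frac{n^2\delta\sigma^2}{m\varepsilon^2}\right)
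$$

iterations. Here $\Delta_0$ is the initial suboptimality and $\sigma^2$ bounds the gradient variance. The last term pays for the damage done before the attackers are banned. It is negligible only when $\varepsilon$ is small compared to an inverse power of $n$.

In this work, random checks serve to *estimate and subtract* the total error in the reported gradients. The checkers can also lie, so their error is estimated in turn, by larger committees working on fewer samples. After $O(\log^* n)$ phases only two samples remain, and every peer evaluates them itself. Here $\log^* n$ is the number of times $\log_2$ must be applied to $n$ to obtain a value at most $1$.

We make the following contributions:

- We construct AuditReduce, a decentralized protocol that returns an exactly unbiased gradient with variance $O(\sigma^2/n)$ for any fixed $\delta<1/2$. Its gradient and communication costs per peer have the same order as those of BTARD (Theorem 3.1).
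- We derive complexity bounds with no Byzantine term, valid at every accuracy (Theorem 3.2). They need only bounded variance, and the Byzantine set may change at every iteration.
- We extend the bounds to heavy-tailed noise, where the noise term improves linearly with $n$ (Theorem 3.3).
- We prove that mean squared error $O(\sigma^2/n)$ requires $(1-o(1))\log^* n$ sequential rounds, even with a trusted server and a fixed Byzantine set (Theorem 3.4).

## 2 Related work

### 2.1 Byzantine-tolerant optimization

**Approaches without recomputation.** Filtering (Alistarh et al., 2018) and robust aggregation with momentum (Karimireddy et al., 2021) converge to any accuracy. In their bounds, $\sigma^2/n$ is replaced by $\sigma^2(1/n+\delta^2)$ and $\sigma^2(1/n+\delta)$ respectively, so the speedup in $n$ is lost for constant $\delta$. Lower bounds show that such a loss is unavoidable in these models (Alistarh et al., 2018; Shi et al., 2025). Those lower bounds do not allow one peer to re-evaluate another peer's sample.

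**Redundant computation.** Draco (Chen et al., 2018) recovers the exact gradient sum in the presence of $b$ attackers by computing every gradient $2b+1$ times. Detox (Rajput et al., 2019) takes majority votes in random groups and aggregates the votes robustly. Its error bound uses a trusted server, a sufficiently small $\delta$, and redundancy of order $\log b$, and it does not give unbiasedness. We also vote in random groups, but our total redundancy is constant.

**Random checks.** Gupta and Vaidya (2019) identify faulty workers through occasional checks organized by a server. The closest work to ours is Gorbunov et al. (2022). We adopt their setting, including public seeds, shared randomness, and verification by random projections. Tupitsa et al. (2023) extend their checks to variational inequalities, and the resulting bounds retain a term of order $n^2\sigma/(m\sqrt{\mu\varepsilon})$. We know of no earlier bound, with or without a server, that matches the Byzantine-free iteration complexity at all accuracies for constant $\delta$.

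### 2.2 Debiasing and verifiable storage

**Debiasing.** Our estimator combines inverse-probability weights (Horvitz and Thompson, 1952) with the telescoping sums of multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). Dorfman et al. (2024) already use multilevel estimation against Byzantine bias. Their levels are batch sizes, and their rate still involves $\sigma^2(1/n+\delta)$. Our levels are committee sizes. Tower-type schedules like ours are familiar from communication complexity (Sağlam and Tardos, 2013).

**Verifiable storage.** To avoid a server, we assemble a storage scheme from known tools: information dispersal (Rabin, 1989), bivariate polynomial sharing (Ben-Or et al., 1988), linear fingerprints (Hendricks et al., 2007), and list decoding with side information (Guruswami, 2003). Reed–Solomon shares were used for robust gradient aggregation by So et al. (2020), and a recent two-dimensional dispersal scheme appears in Locher and Pignolet (2026). Appendix A proves the version we need.

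## 3 Method

The peers solve

$$
\min_{x\in Q}\ \{f(x):=\mathbb E_{\xi\sim\mathcal D}[f(x,\xi)]\},
$$

where $Q\subseteq\mathbb R^d$ is closed and convex. We use the idealized model behind the analysis of Gorbunov et al. (2022).

**Peers and network.** Any peer can evaluate $\nabla f(x,\xi)$ for a public sample $\xi$, and all honest peers obtain the same result. Arithmetic over the reals is exact. The network is synchronous, with authenticated pairwise links and a broadcast channel. A broadcast scalar costs each peer $O(1)$ communication. Missing or malformed messages are read as zeros.

**Shared randomness.** A multi-party random number generator (MPRNG) produces public random values independent of everything that precedes them. One call costs $O(n)$ communication per peer, since long random objects are expanded from a seed. All random draws in our protocol use the MPRNG.

**Attackers.** At most $b=\lfloor\delta n\rfloor$ peers are Byzantine, where $\delta<1/2$ is known. We write $\kappa=1-2\delta$. The Byzantine peers collude and know everything except future MPRNG outputs. Their set may be chosen anew before each iteration. In that case, we assume that a peer that becomes honest holds the current optimizer state.

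**Assumption 3.1.** There are $\alpha\in(1,2]$ and $\sigma>0$ such that for all $x\in Q$,

$$
\mathbb E[\nabla f(x,\xi)]=\nabla f(x),\qquad \mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^\alpha\le\sigma^\alpha .
$$

For $\alpha=2$, this is the usual bounded variance assumption. The presentation has three parts:

- Section 3.1 describes the protocol.
- Section 3.2 states its guarantees and the resulting convergence bounds.
- Section 3.3 shows that its number of rounds has optimal order.

### 3.1 Unbiased All-Reduce

No peer can afford to download all reported gradients, so the peers keep them in coded form. Appendix A implements three operations.

- **Store** lets a peer commit to a vector. Even a Byzantine peer is thereby bound to one definite vector.
- **Sketch** draws a Gaussian matrix $U$ and reveals a short linear sketch of each stored vector $y$. The sketches show which stored vectors are equal. They also give a *score* $|y|_U$ that estimates $\|y\|$.
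- **Open** gives every peer a chosen linear combination of stored vectors.

The protocol has an integer parameter $s\ge1$ that acts as a local batch size. Unless stated otherwise, $s=1$. Let $h=\lceil20/\kappa^2\rceil$. If $sn<32h$, the peers draw one sample, and each evaluates and returns its gradient.

Otherwise, let $N\ge8$ be the largest power of two with $4hN\le sn$. Define

$$
a_1=0,\qquad a_{j+1}=\min\{\log_2N-1,\ 2^{a_j+2-j}\},
$$

and let $J$ be the first index with $a_{J+1}=\log_2N-1$. Until it is truncated, this sequence reads $0,2,4,8,64,2^{61},\dots$. Set

$$
N_j=\frac{N}{2^{a_j}},\quad M_j=\frac{N_{j+1}}2,\quad A_j=2^{a_{j+1}},\quad r_j=\min\{n,\,ha_{j+1}\},\quad \tau_j=8\sigma A_j^2 .
$$

Phase $j$ examines $N_j$ samples with committees of size $r_j$. Note that $N_{J+1}=2$.

---

**Algorithm 1: AuditReduce at a point $x$**

1. Draw $\xi_0,\dots,\xi_N\sim\mathcal D$. Write $g_i=\nabla f(x,\xi_i)$ and $v_i=g_i-g_0$. Every peer evaluates $g_0$. Set $I_1=\{1,\dots,N\}$ and $w_{1,i}=1/N$.
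2. Place the peers on a circle in uniformly random order. Going around it repeatedly, cut consecutive arcs: $N_1$ arcs of length $r_1$, then $N_2$ arcs of length $r_2$, and so on. These arcs are the committees of phases $1,\dots,J$.
3. For $j=1,\dots,J$:
   - **(a) Compute.** Match $I_j$ to the committees of phase $j$ by a uniformly random bijection. Each member of the committee matched to $i$ evaluates and Stores $v_i$.
   - **(b) Vote.** Sketch these vectors with a fresh $U$. Let $y_i$ be the vector stored by a strict majority of the committee of $i$, or $0$ if there is none.
   - **(c) Flag.** Let $F_j\subset I_j$ contain the $M_j$ indices with the largest scores $|y_i|_U$, breaking ties by index.
   - **(d) Choose a radius.** If all scores outside $F_j$ are at most $\tau_j$, set $\rho_j=\tau_j$. Otherwise, draw a *pivot* $i^*$ uniformly from $F_j$. Every peer evaluates $v_{i^*}$ and sets $\rho_j=|v_{i^*}|_U$.
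   - **(e) Truncate.** For $i\in I_j\setminus F_j$, set $\tilde y_{j,i}=y_i$ if $|y_i|_U\le\rho_j$, and $\tilde y_{j,i}=0$ otherwise.
   - **(f) Subsample.** Draw a uniform $M_j$-subset $T_j$ of $I_j\setminus F_j$, and set $I_{j+1}=F_j\cup T_j$. With $\lambda_j=(N_j-M_j)/M_j$, set $w_{j+1,i}=w_{j,i}$ on $F_j$, $w_{j+1,i}=\lambda_jw_{j,i}$ on $T_j$, and $w_{j+1,i}=0$ elsewhere.
4. Every peer evaluates $v_i$ for the two indices $i\in I_{J+1}$. Using one Open for the double sum, return

$$
\hat g=g_0+\sum_{j=1}^J\ \sum_{i\in I_j\setminus F_j}(w_{j,i}-w_{j+1,i})\,\tilde y_{j,i}+\sum_{i\in I_{J+1}}w_{J+1,i}\,v_i. \tag{1}
$$

---

### 3.2 Convergence analysis

A *round* is a period in which each peer evaluates at most one stochastic gradient. Define $\bar n=\kappa^2sn/672$.

**Theorem 3.1.** Let Assumption 3.1 hold. For every $x\in Q$ and every Byzantine strategy, all honest peers almost surely return the same vector $\hat g$. Conditionally on the history before the call,

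$$
\mathbb E[\hat g]=\nabla f(x),\qquad \mathbb E\|\hat g-\nabla f(x)\|^\alpha\le\frac{(5\sigma)^\alpha}{\bar n^{\alpha-1}}. \tag{2}
$$

The costs are as follows.

1. Each honest peer evaluates at most $s+3+Z$ stochastic gradients. Here $Z\le\log^*(sn)$ is the number of pivots, and $\mathbb EZ\le1/2$.
2. Each honest peer transfers $O(s(d/\kappa^4+n^2))$ scalars.
3. The call takes at most $s+2\log^*(sn)+3$ rounds.

The attackers can therefore change the distribution of the noise, but they cannot bias it. Standard stochastic methods apply directly. Below, one iteration means one call of AuditReduce.

**Theorem 3.2.** Let Assumption 3.1 hold with $\alpha=2$, let $Q=\mathbb R^d$, and let $f$ be $L$-smooth and bounded below. For every $\delta<1/2$, the bounds in the last row of Table 1 hold. They are attained by SGD, accelerated SGD, and restarted accelerated SGD respectively, each run with AuditReduce.

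**Table 1.** Iterations sufficient for $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ in the non-convex case and $\mathbb E f(\hat x)-f(x^*)\le\varepsilon$ in the convex cases, up to absolute constants and rounding up. Notation: $\Delta_0=f(x^0)-\inf f$, $x^*$ is a minimizer, $R_0\ge\|x^0-x^*\|$, and $m\le n/2$ is the number of validators. The first two rows are from Gorbunov et al. (2022). They also require $b\le0.1(n-m)$ and a tail condition on the noise.

| Method | Non-convex | Convex | $\mu$-strongly convex |
|---|---|---|---|
| BTARD, number of active attackers known at each step | $\frac{L\Delta_0}{\varepsilon^2}+\frac{L\Delta_0\sigma^2}{n\varepsilon^4}+\frac{n\delta\sigma^2}{m\varepsilon^2}$ | $\frac{LR_0^2}{\varepsilon}+\frac{\sigma^2R_0^2}{n\varepsilon^2}+\frac{n\sqrt\delta\sigma R_0}{m\varepsilon}$ | $\frac L\mu\log\frac{\mu R_0^2}\varepsilon+\frac{\sigma^2}{n\mu\varepsilon}+\frac{n\sqrt\delta\sigma}{m\sqrt{\mu\varepsilon}}$ |
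| BTARD, general case | $\frac{L\Delta_0}{\varepsilon^2}+\frac{L\Delta_0\sigma^2}{n\varepsilon^4}+\frac{n^2\delta\sigma^2}{m\varepsilon^2}$ | $\frac{LR_0^2}{\varepsilon}+\frac{\sigma^2R_0^2}{n\varepsilon^2}+\frac{n^2\delta\sigma R_0}{m\varepsilon}$ | $\frac L\mu\log\frac{\mu R_0^2}\varepsilon+\frac{\sigma^2}{n\mu\varepsilon}+\frac{n^2\delta\sigma}{m\sqrt{\mu\varepsilon}}$ |
| **This work** | $\frac{L\Delta_0}{\varepsilon^2}+\frac{L\Delta_0\sigma^2}{\kappa^2n\varepsilon^4}$ | $\sqrt{\frac{LR_0^2}{\varepsilon}}+\frac{\sigma^2R_0^2}{\kappa^2n\varepsilon^2}$ | $\sqrt{\frac L\mu}\log\frac{\mu R_0^2}\varepsilon+\frac{\sigma^2}{\kappa^2n\mu\varepsilon}$ |

**Discussion of the bounds.** In the range of $\delta$ covered by the analysis of BTARD, we have $\kappa\ge0.8$. Our bounds are thus never worse than either BTARD row, up to an absolute constant. For any fixed $\delta<1/2$, they are the bounds of the corresponding minibatch methods on $n$ honest peers. Their noise terms match the classical lower bounds on the number of samples, divided by $n$ (Nemirovski and Yudin, 1983; Arjevani et al., 2023).

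The gain can be polynomial in $n$. Consider a convex problem with constant $L,\sigma,\delta$ and with $R_0^2$ and $\varepsilon$ of order $1/n$. For the best $m$, the three rows give $\sqrt n$, $n^{3/2}$, and $O(1)$ iterations.

**Intuition behind the proofs.** Every vote is fixed before the next subsample is drawn, so its coefficient in (1) has conditional mean zero. A false vote therefore adds variance but no bias. Subsampling magnifies this variance by a power of $A_j$. Committees of size $O(\log A_j)$ make false votes rare enough to compensate, and this exponential gap lets the sample shrink at tower speed.

Flagging and truncation control the size of a false vote. The pivot supplies a verified radius when the true gradients happen to be large, which is why no tail condition is needed. Appendices B and C contain the proofs.

**Heavy-tailed problems.** Inequality (2) also gives a speedup when the variance is infinite.

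**Theorem 3.3.** Let Assumption 3.1 hold. Let $f$ be convex with a minimizer $x^*\in Q$, and let $\|\nabla f\|\le G$ on $Q$. Projected clipped SGD with AuditReduce achieves $\mathbb Ef(\hat x)-f(x^*)\le\varepsilon$ in

$$
O\left(1+\frac{G^2R_0^2}{\varepsilon^2}+\frac1{\kappa^2n}\Big(\frac{\sigma R_0}{\varepsilon}\Big)^{\frac\alpha{\alpha-1}}\right)
$$

iterations. If $f$ is $\mu$-strongly convex, the bound is

$$
O\left(1+\frac{G^2}{\mu\varepsilon}+\frac1{\kappa^2n}\Big(\frac{\sigma^2}{\mu\varepsilon}\Big)^{\frac\alpha{2(\alpha-1)}}\right).
$$

The hidden constants depend only on $\alpha$.

The heavy-tail assumption of Gorbunov et al. (2022) gives $\mathbb E\|\nabla f(x,\xi)\|^\alpha\le G^\alpha$, and hence our conditions with $\sigma=2G$. Their general convex bound is of order $\big((1+n^2\delta/m)\,GR_0/\varepsilon\big)^{\alpha/(\alpha-1)}$. It grows with $n$, whereas our noise term decreases as $1/n$.

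### 3.3 The number of sequential rounds

An iteration of AuditReduce needs little work from each peer, but its phases run one after another. With $s=\log^*n$, an iteration takes $O(\log^*n)$ rounds and the variance drops by a further factor of $s$. For fixed $\delta$, the non-convex complexity measured in rounds is then

$$
O\left(\frac{L\Delta_0}{\varepsilon^2}\log^*n+\frac{L\Delta_0\sigma^2}{n\varepsilon^4}\right).
$$

In the other cases too, the noise term is unchanged and the remaining terms gain a factor $\log^*n$. When its first term dominates, BTARD may therefore need fewer rounds than our method, by at most this factor. No protocol can avoid the factor on all problems.

To state this, treat the samples as independent random variables whose values can be learned only through gradient evaluations. Any peer may evaluate any sample.

**Theorem 3.4.** Fix $\delta\in(0,1/2)$ and $C\ge1$. Let $f(x,\xi)=\frac12(x-\xi)^2$ on $\mathbb R$, where $\xi$ is Bernoulli with mean $\pi\in\{\frac12,\ \frac12+4\sqrt{C/n}\}$. Suppose that a protocol with at most $T$ rounds produces a common output $\hat x$ with $\mathbb E(\hat x-\pi)^2<C/n$, for both values of $\pi$ and every Byzantine strategy. Then, as $n\to\infty$,

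$$
T\ge(1-o(1))\log^*n .
$$

This holds even with a trusted server that evaluates no gradients, unlimited communication, and a Byzantine set fixed at the start.

Without attackers, one round gives mean squared error at most $1/(4n)$ on these problems. With attackers, Theorem 3.1 with a large constant $s$ reaches error below $C/n$ in $O(\log^*n)$ rounds. Their round complexity is therefore $\Theta(\log^*n)$. The proof is in Appendix D.

## 4 Conclusion

With public data and any fixed Byzantine fraction below one half, Byzantine tolerance costs only a constant factor in iterations and expected gradient evaluations. In sequential rounds, the worst-case factor is $\Theta(\log^*n)$.

These results are theoretical. The constants are large, the local arithmetic for coding is not counted, and the model assumes exact arithmetic and ideal shared randomness. A practical floating-point implementation remains open.

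# Appendix

## A Detailed description of the storage operations

Put $p=\lceil\kappa^2n\rceil$ and $q=\lceil d/p^2\rceil$. Since $n-2b\ge\kappa n$, we have $p\le n-2b$.

We pad vectors with zeros, work in $\mathbb R^{qp^2}$, and drop the extra coordinates from the final output. Dropping coordinates preserves unbiasedness and does not increase the error.

Identify a vector with the coefficient list of a polynomial $P(X,Y)$ that has coefficients in $\mathbb R^q$ and degree less than $p$ in each variable. The *share* of peer $l\in\{1,\dots,n\}$ is $P(\cdot,l)$. All univariate polynomials below have degree less than $p$.

### A.1 Storing a vector

The peer that stores $P$ is called the *dealer*.

1. The dealer sends the row $R_i=P(i,\cdot)$ to each peer $i$. Peer $i$ sends $R_i(l)$ to each peer $l$. Let $c_{il}$ be the value that $l$ receives.
2. Draw independent standard Gaussians $u\in\mathbb R^q$ and $\theta\in\mathbb R$. The dealer broadcasts $\varphi=\langle u,P(\theta,\cdot)\rangle$.
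3. Draw a standard Gaussian $\theta'\in\mathbb R$. The dealer broadcasts $\psi=\langle u,P(\cdot,\theta')\rangle$.
4. Peer $i$ broadcasts an approval if $\langle u,R_i(\theta')\rangle=\psi(i)$. The dealer is rejected if $\varphi(\theta')\ne\psi(\theta)$ or fewer than $n-b$ peers approve. In that case, all shares are set to zero.
5. Otherwise, peer $l$ lists all polynomials $\chi$ with $\chi(i)=c_{il}$ for at least $n-2b$ indices $i$. Its share is the member of the list with $\langle u,\chi(\theta)\rangle=\varphi(l)$.

The lists are finite because $n-2b\ge p$, and the proof needs nothing more about them. We chose $p$ so that $n-2b>\sqrt{n(p-1)}$, which is the range in which efficient list decoding is available (Guruswami and Sudan, 1999).

**Lemma A.1.** Almost surely, when Store ends there is a polynomial $P^*$ such that every honest peer $l$ holds $P^*(\cdot,l)$. If the dealer is honest, then $P^*=P$.

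*Proof.* For each set $H$ of $p$ honest peers, let $P_H$ be the unique polynomial with $P_H(i,\cdot)=R_i$ for all $i\in H$. These finitely many polynomials and the lists of the honest peers are fixed before $u,\theta,\theta'$ are drawn. The polynomial $\varphi$ is fixed before $\theta'$ is drawn.

A nonzero polynomial vanishes at an independent Gaussian point with probability zero. Hence, almost surely, the following hold for all $H$ and all honest $i,l$:

- (i) Distinct members $\chi$ of the list of $l$ have distinct values $\langle u,\chi(\theta)\rangle$.
- (ii) If $\langle u,R_i(\theta')\rangle=\langle u,P_H(i,\theta')\rangle$, then $R_i=P_H(i,\cdot)$.
- (iii) If $\varphi(\theta')=\langle u,P_H(\theta,\theta')\rangle$, then $\varphi=\langle u,P_H(\theta,\cdot)\rangle$.

If the dealer is rejected, take $P^*=0$. Otherwise, at least $n-2b$ honest peers approve. Choose $H$ among them and put $P^*=P_H$.

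The polynomials $\psi$ and $\langle u,P^*(\cdot,\theta')\rangle$ agree on $H$, so they are equal. By (ii), every approving honest peer $i$ has $R_i=P^*(i,\cdot)$. Thus $P^*(\cdot,l)$ belongs to the list of every honest $l$.

Since $\varphi(\theta')=\psi(\theta)$, property (iii) gives $\varphi(l)=\langle u,P^*(\theta,l)\rangle$. So $P^*(\cdot,l)$ passes the test in step 5, and by (i) no other member does.

Finally, an honest dealer is approved by all honest peers and is never rejected. In that case, $P_H=P$ for every $H$. ∎

### A.2 Opening and sketching

Arrange a stored vector $y$ as a $qp\times p$ matrix $\mathbf Y$, so that the share of peer $l$ is $\mathbf Y(1,l,\dots,l^{p-1})^\top$. Shares of linear combinations are computed locally.

To **Open** a vector, each peer sends its share to everyone. The receiver takes the polynomial in $l$ that agrees with at least $n-b$ of the received shares. The true polynomial has this property. It is the only one, because two such polynomials agree at $n-2b\ge p$ points or more.

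To **Sketch**, draw $U\in\mathbb R^{8\times qp}$ with independent $\mathcal N(0,1/8)$ entries. Each peer sends $U$ times its share to everyone, and the same decoding recovers $U\mathbf Y$. The score is $|y|_U=\|U\mathbf Y\|_F$.

Since $U$ is drawn after the vectors are stored, distinct vectors almost surely have distinct sketches. The votes in step 3(b) are therefore determined by the stored vectors alone and are independent of $U$.

**Lemma A.2.** For fixed vectors $v$ and $y\ne0$,

$$
\mathbb E|v|_U\le\|v\|,\qquad \mathbb E\frac{\|y\|^2}{|y|_U^2}\le2,\qquad \mathbb E\frac{|v|_U^2\,\|y\|^2}{|y|_U^2}\le2\|v\|^2 .
$$

*Proof.* By the singular value decomposition of $\mathbf Y$, the ratio $|y|_U^2/\|y\|^2$ is a convex combination of variables distributed as $\chi^2_8/8$. The moments of this distribution of orders $1$, $2$, and $-2$ are $1$, $5/4$, and $8/3$. By Jensen's inequality, these numbers also bound the corresponding moments of the ratio. The same holds for $v$. All three claims now follow from the Cauchy–Schwarz inequality, since $\sqrt{8/3}$ and $\sqrt{(5/4)(8/3)}$ are less than $2$. ∎

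## B Quality of the aggregation

If $sn<32h$, then $\bar n<1$ because $h\le21/\kappa^2$, and Theorem 3.1 is immediate. From now on, let $sn\ge32h$. Then $N>sn/(8h)\ge\bar n$. We condition on the history before the call, which fixes $x$ and the Byzantine set.

### B.1 Preliminaries

Call a committee *bad* if at least half of its members are Byzantine. Let $\beta_j$ be the number of bad committees in phase $j$. If the committee of $i$ is not bad, Lemma A.1 gives $y_i=v_i$.

**Lemma B.1.** We have $J\le\log^*N$. For $1\le j\le J$,

$$
A_j\ge2^{j+1},\qquad N_j\ge4M_j,\qquad N_jr_j\le\frac{sn}{2^j},\qquad \lambda_jw_{j,i}^2\le\frac{A_j^4}{N^2}.
$$

Moreover, $\beta_j$ is independent of the samples, and $\mathbb E\beta_j\le NA_j^{-14}$.

*Proof.* First consider the sequence $a_j$ without truncation. If $a_j\ge2(j-1)$ is even, then

$$
a_{j+1}=2^{a_j+2-j}\ge2^{a_j/2+1}\ge a_j+2 .
$$

By induction, this holds for all $j$. In particular, $a_{j+1}/2\ge2^{a_j/2}$, which gives $J\le\log^*N$.

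The truncated sequence is strictly increasing up to index $J+1$, and $a_2=2$. This proves the first two inequalities. The third follows from

$$
N_jr_j\le N2^{-a_j}\cdot h\,2^{a_j+2-j}=4hN2^{-j}.
$$

For the fourth, note that $1\le\lambda_l\le2N_l/N_{l+1}$. Hence

$$
\lambda_jw_{j,i}\le\frac1N\prod_{l\le j}\lambda_l\le\frac{2^jA_j}N\le\frac{A_j^2}N,
$$

and $\lambda_jw_{j,i}^2\le(\lambda_jw_{j,i})^2$.

Each committee of phase $j$ is a uniform $r_j$-subset of the peers, independent of the samples. If $r_j=n$, it is never bad. Otherwise, we use Hoeffding's inequality for sampling without replacement (Hoeffding, 1963): the mean of $r$ values drawn from a population in $[0,1]$ exceeds the population mean by at least $t$ with probability at most $e^{-2rt^2}$. With $t=\kappa/2$, the committee is bad with probability at most

$$
e^{-r_j\kappa^2/2}\le e^{-10a_{j+1}}\le A_j^{-14}.\qquad∎
$$

### B.2 The error of one phase

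Let $\mathbb E_*$ denote expectation conditional on $\xi_0,\dots,\xi_N$. Put

$$
S=\sum_{i=1}^N\|v_i\|^2,\qquad \mathcal E_j=\sum_{i\in I_j\setminus F_j}\|\tilde y_{j,i}-v_i\|^2 .
$$

**Lemma B.2.** $\ \mathbb E_*\mathcal E_j\le(4\tau_j^2+6S/M_j)\,\mathbb E\beta_j$.

*Proof.* Condition on everything before phase $j$, including the samples and the committees. Let $D\subseteq I_j$ be the set of indices matched to bad committees, so that $|D|=\beta_j$.

An index outside $D\cup F_j$ has a correct vote and contributes to $\mathcal E_j$ only if that vote is truncated. If no pivot is drawn, nothing is truncated. If the pivot lies outside $D$, then $\rho_j=|y_{i^*}|_U$. This is at least every score outside $F_j$, so again nothing is truncated. Therefore

$$
\mathcal E_j\le2\sum_{i\in D}\|v_i\|^2+2\sum_{i\in D\setminus F_j}\|\tilde y_{j,i}\|^2+S\cdot\mathbf 1\{\text{a pivot is drawn and lies in }D\}. \tag{3}
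$$

The set $D$ is a uniform $\beta_j$-subset of $I_j$. So the first term has expectation at most $2\beta_jS/N_j\le\beta_jS/M_j$.

The pivot is uniform among $M_j$ indices. So the third term also has expectation at most $\beta_jS/M_j$.

For the second term, condition further on the stored vectors. This fixes $D$ and all the votes. For $i\in D\setminus F_j$ with $y_i\ne0$, the truncation rule gives

$$
\|\tilde y_{j,i}\|^2\le\rho_j^2\,\frac{\|y_i\|^2}{|y_i|_U^2}.
$$

For every $U$, averaging over the pivot gives

$$
\mathbb E[\rho_j^2\mid U]\le\tau_j^2+\frac1{M_j}\sum_{l=1}^N|v_l|_U^2 .
$$

Now average over $U$ using Lemma A.2, and sum over all $i\in D$ with $y_i\ne0$. The second term of (3) has expectation at most $4\beta_j(\tau_j^2+S/M_j)$. Adding the three bounds proves the lemma. ∎

### B.3 Combining the phases

**Lemma B.3.** Let $\bar g=\frac1N\sum_{i=1}^Ng_i$. Then

$$
\mathbb E_*\hat g=\bar g,\qquad \mathbb E_*\|\hat g-\bar g\|^2\le\frac{N\sigma^2+S}{N^2}.
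$$

*Proof.* We have $\bar g=g_0+\sum_iw_{1,i}v_i$, and in phase $j$ the weights change only on $I_j\setminus F_j$. Subtracting from (1) and telescoping gives

$$
\hat g-\bar g=\sum_{j=1}^J\zeta_j,\qquad \zeta_j=\sum_{i\in I_j\setminus F_j}\big(1-\lambda_j\mathbf 1\{i\in T_j\}\big)e_{j,i},\qquad e_{j,i}=w_{j,i}(\tilde y_{j,i}-v_i).
$$

Condition on everything before step 3(f) of phase $j$. This fixes the vectors $e_{j,i}$ and $\zeta_1,\dots,\zeta_{j-1}$. Write $\ell=N_j-M_j\ge3$. The coefficients $1-\lambda_j\mathbf 1\{i\in T_j\}$ have mean $0$, variance $\lambda_j-1$, and pairwise covariance $-(\lambda_j-1)/(\ell-1)$. Thus $\zeta_j$ has conditional mean zero and conditional second moment

$$
\frac{\lambda_j-1}{\ell-1}\Big(\ell\sum_i\|e_{j,i}\|^2-\Big\|\sum_ie_{j,i}\Big\|^2\Big)\le\lambda_j\sum_i\|e_{j,i}\|^2\le\frac{A_j^4}{N^2}\,\mathcal E_j .
$$

The first inequality uses $\lambda_j\le\ell$, and the second uses Lemma B.1.

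Next, apply Lemmas B.1 and B.2 with $\tau_j=8\sigma A_j^2$, $M_j=N/(2A_j)$, and $A_j\ge4$:

$$
\mathbb E_*\|\zeta_j\|^2\le\frac{A_j^4}{N^2}\cdot\frac N{A_j^{14}}\Big(256\sigma^2A_j^4+\frac{12A_jS}N\Big)\le\frac{N\sigma^2+S}{A_jN^2}.
$$

Given the samples, the $\zeta_j$ are therefore square-integrable martingale differences. Their sum has mean zero, and their second moments add. Since $\sum_j1/A_j\le1/2$, the lemma follows. ∎

### B.4 Proof of Theorem 3.1

**Agreement and unbiasedness.** By Appendix A, all honest peers obtain the same sketches and the same opened vector. Everything else they use is public or locally evaluated, so their outputs agree. Lemma B.3 gives $\mathbb E\hat g=\mathbb E\bar g=\nabla f(x)$, with integrability following from the next step.

**Moment bound.** Minkowski's inequality gives $\mathbb E\|v_i\|^\alpha\le(2\sigma)^\alpha$. The function $t\mapsto t^{\alpha/2}$ is concave and subadditive, so Lemma B.3 yields

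$$
\mathbb E\|\hat g-\bar g\|^\alpha\le N^{-\alpha}\,\mathbb E(N\sigma^2+S)^{\alpha/2}\le N^{1-\alpha}\big(\sigma^\alpha+(2\sigma)^\alpha\big)\le N^{1-\alpha}(3\sigma)^\alpha .
$$

Let $g_i'$ be independent copies of $g_i$, and let $\epsilon_i$ be independent random signs. Symmetrization and the same two properties give

$$
\mathbb E\|\bar g-\nabla f(x)\|^\alpha\le N^{-\alpha}\,\mathbb E\Big\|\sum_i\epsilon_i(g_i-g_i')\Big\|^\alpha\le N^{-\alpha}\,\mathbb E\Big(\sum_i\|g_i-g_i'\|^2\Big)^{\alpha/2}\le N^{1-\alpha}(2\sigma)^\alpha .
$$

Minkowski's inequality and $N\ge\bar n$ now imply (2).

**Gradient evaluations.** The arcs have total length $\sum_jN_jr_j\le sn$, so a peer serves on at most $s$ committees. It also evaluates $g_0$, the two final samples, and $Z\le J$ pivots.

A pivot is drawn in phase $j$ only if more than $M_j$ scores exceed $\tau_j$. The number of such scores is at most $\beta_j+\#\{i\le N:|v_i|_U>\tau_j\}$. By Lemma A.2, $\mathbb E|v_i|_U\le2\sigma$. Applying Markov's inequality twice gives

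$$
\mathbb P\{\text{pivot in phase }j\}\le\frac N{M_j}\Big(A_j^{-14}+\frac{2\sigma}{\tau_j}\Big)=2A_j^{-13}+\frac1{2A_j}\le\frac1{A_j}.
$$

Hence $\mathbb EZ\le1/2$.

**Communication.** At most $sn$ vectors are stored. Storing and sketching one of them costs every peer $O(nq)$, including broadcasts, and costs its dealer a further $O(npq)$. Each peer deals at most $s$ vectors.

The final Open costs $O(npq)$. The Store operations of a phase run in parallel with common random draws, so there are $O(J)$ MPRNG calls. The total is $O(sn^2q)$, and $n^2q\le d/\kappa^4+n^2$.

**Rounds.** In phase $j$, a peer serves on at most $\lceil s2^{-j}\rceil$ committees and evaluates at most one pivot. Adding the three common evaluations gives at most $s+2J+3$ rounds. ∎

## C Convergence analysis

Given Theorem 3.1, the arguments are standard (Lan, 2012; Ghadimi and Lan, 2013; Zhang et al., 2020). We include them because our noise depends on the attackers' past actions, and only the conditional bounds (2) are available. Let $\hat g^k$ be the output of AuditReduce at iteration $k$.

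### C.1 Proof of Theorem 3.2

Put $V=25\sigma^2/\bar n$.

**Non-convex case.** Run $x^{k+1}=x^k-\gamma\hat g^k$ with $\gamma=\min\{1/L,\sqrt{\Delta_0/(LVK)}\}$. Smoothness and (2) give

$$
\mathbb Ef(x^{k+1})\le\mathbb Ef(x^k)-\frac\gamma2\mathbb E\|\nabla f(x^k)\|^2+\frac{L\gamma^2V}2 .
$$

Choose $\hat x$ uniformly from $x^0,\dots,x^{K-1}$. Summing over $k$ yields

$$
\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2\Delta_0}{\gamma K}+L\gamma V\le\frac{2L\Delta_0}K+3\sqrt{\frac{L\Delta_0V}K},
$$

which gives the first bound.

**Convex case.** We allow a random start with $\mathbb E\|x^0-x^*\|^2\le R^2$. Let $\gamma\le1/(2L)$, and set $\eta_k=\gamma(k+1)$, $\Gamma_k=\gamma k(k+1)/2$, and $\theta_k=\eta_k/\Gamma_{k+1}$. Starting from $z^0=x^0$, run

$$
y^k=(1-\theta_k)x^k+\theta_kz^k,\qquad z^{k+1}=z^k-\eta_k\hat g^k,\qquad x^{k+1}=y^k-\theta_k\eta_k\hat g^k,
$$

where $\hat g^k$ is computed at $y^k$. Let $\mathbb E_k$ denote expectation given the past. Since $\theta_k\eta_k\le1/L$ and $\Gamma_{k+1}\theta_k\eta_k=\eta_k^2$, smoothness and (2) give

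$$
\Gamma_{k+1}\mathbb E_kf(x^{k+1})\le\Gamma_{k+1}f(y^k)-\frac{\eta_k^2}2\|\nabla f(y^k)\|^2+\frac{\eta_k^2V}2,
$$

$$
\frac12\mathbb E_k\|z^{k+1}-x^*\|^2\le\frac12\|z^k-x^*\|^2-\eta_k\langle\nabla f(y^k),z^k-x^*\rangle+\frac{\eta_k^2}2\big(\|\nabla f(y^k)\|^2+V\big).
$$

Convexity and the identity $\Gamma_{k+1}y^k=\Gamma_kx^k+\eta_kz^k$ give

$$
\Gamma_{k+1}\big(f(y^k)-f(x^*)\big)\le\Gamma_k\big(f(x^k)-f(x^*)\big)+\eta_k\langle\nabla f(y^k),z^k-x^*\rangle .
$$

Adding these three inequalities shows that $\Gamma_k(f(x^k)-f(x^*))+\frac12\|z^k-x^*\|^2$ increases by at most $\eta_k^2V$ in expectation at step $k$. With $\gamma=\min\{1/(2L),\,R/\sqrt{VK^3}\}$, we obtain

$$
\mathbb Ef(x^K)-f(x^*)\le\frac{R^2}{\gamma K^2}+2\gamma KV\le\frac{2LR^2}{K^2}+3R\sqrt{\frac VK}. \tag{4}
$$

Taking $R=R_0$ gives the second bound.

**Strongly convex case.** Let $\varepsilon\le\mu R_0^2/2$ and $R_t^2=2^{-t}R_0^2$. In stage $t=0,1,\dots$, run the previous method from the last output, with $R=R_t$, for

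$$
K_t=\left\lceil\max\Big\{4\sqrt{L/\mu},\ \frac{576V}{\mu^2R_t^2}\Big\}\right\rceil
$$

iterations. By (4), the expected suboptimality after stage $t$ is at most $\mu R_t^2/4$. Strong convexity then bounds the expected squared distance to $x^*$ by $R_{t+1}^2$, as the next stage requires. So $\lceil\log_2(\mu R_0^2/\varepsilon)\rceil$ stages suffice, and

$$
\sum_tK_t=O\Big(\sqrt{\frac L\mu}\log\frac{\mu R_0^2}\varepsilon+\frac V{\mu\varepsilon}\Big).\qquad∎
$$

### C.2 Proof of Theorem 3.3

Set $\Lambda=\max\{2G,\ 5\sigma\bar n^{-(\alpha-1)/\alpha}K^{1/\alpha}\}$. Let $\tilde g^k$ be the projection of $\hat g^k$ onto the ball of radius $\Lambda$ about the origin. By (2), the error $e=\hat g^k-\nabla f(x^k)$ satisfies $\mathbb E_k\|e\|^\alpha\le\Lambda^\alpha/K$. Since $\|\nabla f(x^k)\|\le\Lambda/2$,

$$
\|\tilde g^k-\hat g^k\|\le\|e\|\,\mathbf 1\{\|e\|>\Lambda/2\}\le(2/\Lambda)^{\alpha-1}\|e\|^\alpha,
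$$

$$
\|\tilde g^k-\nabla f(x^k)\|^2\le\min\{\|e\|,2\Lambda\}^2\le(2\Lambda)^{2-\alpha}\|e\|^\alpha .
$$

Thus $\tilde g^k$ has conditional bias at most $B=2\Lambda/K$ and conditional second moment at most $W=2G^2+4\Lambda^2/K$. Both $B$ and $\sqrt{W/K}$ are $O(\nu_K)$, where

$$
\nu_K=\frac G{\sqrt K}+\sigma(\bar nK)^{-(\alpha-1)/\alpha}.
$$

Let $Q'=\{x\in Q:\|x-x^0\|\le R_0\}$, which contains $x^*$. Run $x^{k+1}=\operatorname{proj}_{Q'}(x^k-\gamma_k\tilde g^k)$, and write $D_k=\mathbb E\|x^k-x^*\|^2$. Non-expansiveness of the projection and $\mu$-strong convexity, with $\mu=0$ allowed, give

$$
\mathbb Ef(x^k)-f(x^*)\le\frac{(1-\mu\gamma_k)D_k-D_{k+1}}{2\gamma_k}+B\,\mathbb E\|x^k-x^*\|+\frac{\gamma_kW}2. \tag{5}
$$

For $\mu=0$, take $\gamma_k=R_0/\sqrt{WK}$ and use $\|x^k-x^*\|\le2R_0$. The average of $x^0,\dots,x^{K-1}$ has expected suboptimality at most $R_0\sqrt{W/K}+2R_0B=O(R_0\nu_K)$.

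For $\mu>0$, take $\gamma_k=4/(\mu(k+2))$ and use $Bt\le\mu t^2/4+B^2/\mu$. The right side of (5) is then at most

$$
\frac{\mu k}8D_k-\frac{\mu(k+2)}8D_{k+1}+\frac{B^2}\mu+\frac{2W}{\mu(k+2)}.
$$

After multiplication by $k+1$, the distance terms telescope. The average with weights proportional to $k+1$ has expected suboptimality at most $B^2/\mu+4W/(\mu K)=O(\nu_K^2/\mu)$. Solving for $K$ gives both bounds. ∎

## D Proof of the lower bound

We prove Theorem 3.4. Assume without loss of generality that $T\ge1$. Put $\omega=4\sqrt{C/n}$, $\pi_0=1/2$, and $\pi_1=1/2+\omega$. Evaluating a gradient is equivalent to reading the sample value $\xi_i\in\{0,1\}$. Define

$$
\eta=\frac\delta{8T},\qquad A=512\,CT,\qquad H_0=0,\qquad H_t=A\eta^{-H_{t-1}}.
$$

The sequence $H_t$ is increasing. We first show that the protocol fails whenever

$$
\eta^{H_T}\ge4\omega. \tag{6}
$$

**The Byzantine set.** Before the protocol starts, mark each pair (peer, round) independently with probability $\eta$. Corrupt every peer that has a mark. By Markov's inequality, there are more than $\delta n$ such peers with probability at most $1/8$. In that event, the real adversary corrupts nobody. We first analyze an ideal adversary that ignores this limit.

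Corrupted peers follow the protocol, except that in marked rounds they may act as if a sample equal to $0$ were equal to $1$. The common output is then a function of the protocol's coins and the values the peers act on. We call these coins and values together the *transcript*.

**The attack.** Let $u(c)=(1+\eta^c)/2$. Every sample starts *open*. Once it is *closed*, it is always reported truthfully. Suppose that an open sample has been read $c$ times before round $t$ and is read by $r\ge1$ peers in round $t$.

1. If $c+r>H_t$, all readers report the truth and the sample is closed.
2. Suppose that $c+r\le H_t$. If the sample equals $0$ and all $r$ readers are marked in this round, they jointly report $1$ with probability
$$
\frac{u(c+r)-\pi}{\eta^r\,(u(c)-\pi)}.
$$
In all other cases they report the truth. The sample is closed if the reported value is $0$.

The displayed number is positive by (6). It is at most $1$ because $\pi\ge1/2$. The status of a sample is determined by the transcript, and a sample that is open before round $t$ has $c\le H_{t-1}$.

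**The distribution of the transcript.** We claim that, given the transcript so far, the samples are independent, closed samples are known, and an open sample read $c$ times equals $1$ with probability $\pi/u(c)$.

This holds initially because $u(0)=1$. The marks of round $t$ are independent of the past, and different samples have disjoint sets of readers in that round. So independence is preserved. In case 2, the value $1$ is reported with conditional probability

$$
\frac\pi{u(c)}+\frac{u(c)-\pi}{u(c)}\cdot\eta^r\cdot\frac{u(c+r)-\pi}{\eta^r(u(c)-\pi)}=\frac{u(c+r)}{u(c)}. \tag{7}
$$

By Bayes' rule, the sample then equals $1$ with probability $\pi/u(c+r)$. This proves the claim.

**The information gained.** The probability (7) does not depend on $\pi$. Only case 1 therefore contributes to the Kullback–Leibler divergence between the two transcript laws. Bounding this divergence by the $\chi^2$ divergence, one occurrence of case 1 contributes at most

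$$
\frac{(\omega/u(c))^2}{\frac{\pi_0}{u(c)}\big(1-\frac{\pi_0}{u(c)}\big)}=4\omega^2\eta^{-c}\le\frac{4\omega^2H_t}A\le\frac{4\omega^2(c+r)}A .
$$

Case 1 occurs at most once per sample, and there are at most $nT$ reads in total. By the chain rule, the total divergence is at most $4\omega^2nT/A=1/8$.

By Pinsker's inequality, the two ideal transcript laws are within total variation distance $1/4$. Passing to the real adversary changes each law by at most $1/8$, so the real laws are within distance $1/2$. Consequently,

$$
\mathbb P_{\pi_0}\{|\hat x-\pi_0|\ge\omega/2\}+\mathbb P_{\pi_1}\{|\hat x-\pi_1|\ge\omega/2\}\ge\frac12 .
$$

For one of the two means, the mean squared error is then at least $\omega^2/16=C/n$, and the protocol fails.

**Counting the rounds.** A successful protocol must violate (6), so

$$
n<256\,C\,\eta^{-2H_T}\le H_{T+1}^2 .
$$

Put $B=A/\eta=4096\,CT^2/\delta$ and $G_t=(H_t+B)^2$. Then $H_t+B\le B^{H_{t-1}+2}$. Since $2\log_2B\le B$,

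$$
\log_2G_t\le2(H_{t-1}+2)\log_2B\le G_{t-1}.
$$

From $n<G_{T+1}$ and $G_0=B^2$, we obtain

$$
\log^*n\le T+1+\log^*\big((4096\,CT^2/\delta)^2\big).
$$

For fixed $C$ and $\delta$, the right side is $T+o(T)$. Hence $T\ge(1-o(1))\log^*n$. ∎
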